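\documentclass[12pt]{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{mathptmx}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large A Simple Proof of the Asymptotic Normality of\\[4pt] Weighted Rank Correlation Measures}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short and elementary proof that the weighted rank correlation measures of Sanatgar, Dolati and Amini are asymptotically normal, with the variances found by those authors. A function of a single rank has a constant sum over the sample, so it can be subtracted from the score at no cost. After a suitable subtraction, a first-order expansion shows that the normalized ranks may be replaced by the underlying uniform variables, and the classical central limit theorem applies. Neither empirical processes nor $U$-statistics are used, and no regularity of the copula is needed.
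\end{abstract}

\section{Introduction}

When two rankings of the same objects are compared, agreement at one end of the list often matters more than agreement at the other. \emph{Weighted Rank Correlation} (WRC) measures are designed for this purpose. Blest \cite{Blest} modified Spearman's rho so as to favour the leading ranks, and Genest and Plante \cite{GP} studied the large-sample behaviour of his index and of a symmetric variant. Pinto da Costa and Roque \cite{PR} found the limit law of a related coefficient. Sanatgar, Dolati and Amini \cite{SDA} embedded the indices of Spearman and Blest in four families indexed by an integer $p$. Their main result \cite[Theorem 1]{SDA} gives the normal limits of these measures when the copula is regular, a condition on the existence and continuity of its partial derivatives. They deduce it from the theorem of Segers \cite{Segers} on the weak convergence of the empirical copula process.

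Other routes to such limits are known, and they do not require a regular copula. Hoeffding \cite{Hoeffding} treated Spearman's rho by his theory of $U$-statistics; see Pohle et al. \cite{PWW} for a recent account. Bhuchongkul \cite{Bh} and Ruymgaart et al. \cite{RSZ} applied the Chernoff--Savage method to bivariate rank statistics. Van der Vaart and Wellner \cite{VW} and Radulovi\'c et al. \cite{RWZ} handled classes of smooth scores by empirical process theory. In these approaches the estimation of the margins produces a term of the same order as the limit, and the main work is to approximate that term by a sum of independent variables.

In the proof given here that term does not arise. Because the ranks are permutations of $1,\ldots,n$, the score may be exchanged for its own influence function \emph{before} anything is expanded. The first-order terms are then sums of uncorrelated variables and are negligible. The closest earlier argument is that of Hoff, Niu and Wellner \cite[Theorem 3.1]{HNW}. They used the same conditioning step to replace ranks by observations in certain quadratic forms of normal scores under a Gaussian copula. Under independence such replacements go back to H\'ajek \cite{Hajek}, and making a score insensitive to nuisance parameters is an idea of Neyman \cite{Neyman}. What we add is the exchange of scores, which makes the conditioning step available for every copula and yields the variance formula at the same time.

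Section 2 recalls the WRC measures and Section 3 their population versions. The theorem is proved in Section 4, and Section 5 compares the proof with the earlier ones. Only definitions are taken from \cite{SDA}, and no result of the papers cited above is used.

\section{The WRC measures}

Let $(X_1,Y_1),(X_2,Y_2),\ldots$ be independent copies of a pair $(X,Y)$ with continuous margins $F,G$ and copula $C$. The pairs $(U,V)=(F(X),G(Y))$ and $(U_i,V_i)=(F(X_i),G(Y_i))$ have distribution function $C$. Let $(R_i,S_i)$ be the ranks of $(X_i,Y_i)$ among the first $n$ observations. Almost surely there are no ties, and these are also the ranks of $(U_i,V_i)$. For a fixed integer $p\ge1$ and $n>1$, the measures of \cite{SDA} are
\begin{align*}
\nu_{n,p}^{(l)}&=1+\frac{2\sum_{i=1}^n(R_i-S_i)(n+1-R_i)^p}{\sum_{i=1}^n(n+1-2i)(n+1-i)^p},\\
\nu_{n,p}^{(u)}&=1+\frac{2\sum_{i=1}^n(R_i-S_i)(n^p-(R_i-1)^p)}{\sum_{i=1}^n(n+1-2i)(n^p-(i-1)^p)}.
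\end{align*}
Averaging each of them with its value when $X$ and $Y$ are interchanged gives the symmetrized measures $\nu_{n,p}^{(s.l)}$ and $\nu_{n,p}^{(s.u)}$.

We treat the four measures together and write $\nu_n$ for any one of them. Put $c=(p+1)(p+2)$, let $g(u)=(1-u)^{p-1}$ in the cases $(l),(s.l)$ and $g(u)=u^{p-1}$ in the cases $(u),(s.u)$, and define the weight and the score by
\begin{equation}\label{w}
w(u,v)=\begin{cases}2c\,g(u)&\text{for }(l),(u),\\ c\,(g(u)+g(v))&\text{for }(s.l),(s.u),\end{cases}
\qquad J(x,y)=\int_x^1\!\!\int_y^1w(u,v)\,dv\,du.
\end{equation}
Since the ranks are permutations, every Lipschitz function $h$ on $[0,1]$ satisfies
\begin{equation}\label{perm}
\frac1n\sum_{i=1}^nh\Big(\frac{R_i}n\Big)=\frac1n\sum_{i=1}^nh\Big(\frac{S_i}n\Big)=\frac1n\sum_{i=1}^nh\Big(\frac in\Big)=\int_0^1h(x)\,dx+O(n^{-1}).
\end{equation}
Here and below, the constants in the $O$-terms are not random.

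Let $f(x)=\int_x^1g(u)\,du$. For both choices of $g$,
\begin{equation}\label{c}
\int_0^1(1-2x)f(x)\,dx=\int_0^1u(1-u)g(u)\,du=\frac1c .
\end{equation}
The factor $(n+1-i)^p$ in case $(l)$, and the factor $n^p-(i-1)^p$ in case $(u)$, equals $pn^pf((i-1)/n)=pn^p\{f(i/n)+O(n^{-1})\}$. Dividing numerator and denominator by $pn^{p+2}$ and using \eqref{perm} and \eqref{c}, we get in these two cases
\[
\nu_n=1+\frac{2c}n\sum_{i=1}^n\Big(\frac{R_i}n-\frac{S_i}n\Big)f\Big(\frac{R_i}n\Big)+O(n^{-1}).
\]
As $2c(x-y)f(x)=J(x,y)-J(x,x)$, another use of \eqref{perm} gives
\begin{equation}\label{sample}
\nu_n=1+\frac1n\sum_{i=1}^nJ\Big(\frac{R_i}n,\frac{S_i}n\Big)-\int_0^1J(x,x)\,dx+O(n^{-1}).
\end{equation}
Interchanging $X$ and $Y$ and averaging shows that \eqref{sample} also holds in the two symmetrized cases.

\section{Weighted correlation coefficients}

With the four weights in \eqref{w}, the population coefficients $\nu_p^{(l)}$, $\nu_p^{(u)}$, $\nu_p^{(s.l)}$ and $\nu_p^{(s.u)}$ of \cite{SDA} are
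\begin{equation}\label{pop}
\nu=\int_{[0,1]^2}w(u,v)\,(C(u,v)-uv)\,du\,dv.
\end{equation}
For $M(u,v)=\min(u,v)$ we have $\int_0^1(M(u,v)-uv)\,dv=u(1-u)/2$. By \eqref{c} and the symmetry of $M$, the integral \eqref{pop} equals $1$ when $C=M$. Hence $\nu=1+\iint wC-\iint wM$ for every $C$. By Fubini's theorem, $\iint wC=EJ(U,V)$ and $\iint wM=\int_0^1J(x,x)\,dx$. Comparison with \eqref{sample} yields
\begin{equation}\label{diff}
\nu_n-\nu=\frac1n\sum_{i=1}^nJ\Big(\frac{R_i}n,\frac{S_i}n\Big)-EJ(U,V)+O(n^{-1}).
\end{equation}

\section{The Asymptotic Distributions}

Let $C_1=\partial C/\partial u$ and $C_2=\partial C/\partial v$, with the value $0$ where the derivative does not exist. A copula is nondecreasing and $1$-Lipschitz in each variable. So $C_1$ and $C_2$ are Borel functions with values in $[0,1]$, and $C(u,v)=\int_0^uC_1(x,v)\,dx=\int_0^vC_2(u,y)\,dy$. In other words, for each $u$ and $v$, almost surely
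\begin{equation}\label{cond}
C_1(U,v)=P(V\le v\mid U),\qquad C_2(u,V)=P(U\le u\mid V).
\end{equation}
The variances in \cite{SDA} are expressed through
\[
\hat{\mathbb C}(u,v)=\mathbb C(u,v)-C_1(u,v)\,\mathbb C(u,1)-C_2(u,v)\,\mathbb C(1,v).
\]
Here $\mathbb C$ is the centered Gaussian process with the same covariance function as the indicators $I(U\le u,V\le v)$, namely $C(\min(u,s),\min(v,t))-C(u,v)C(s,t)$. We need this process only to state the result.

\begin{theorem}\label{main}
Let $C$ be any copula, let $\nu_n$ be any of $\nu_{n,p}^{(l)}$, $\nu_{n,p}^{(u)}$, $\nu_{n,p}^{(s.l)}$, $\nu_{n,p}^{(s.u)}$, and let $w$ and $\nu$ be given by \eqref{w} and \eqref{pop}. Then $\sqrt n(\nu_n-\nu)$ converges in distribution to the centered normal law with variance
\begin{equation}\label{var}
\sigma^2=\int_{[0,1]^4}w(u,v)\,w(s,t)\,E\big(\hat{\mathbb C}(u,v)\hat{\mathbb C}(s,t)\big)\,du\,dv\,ds\,dt.
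\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: exchanging the score.} Imitating the definition of $\hat{\mathbb C}$, put
\begin{align*}
\xi_{u,v}(x,y)&=I(x\le u,\,y\le v)-C_1(u,v)\,I(x\le u)-C_2(u,v)\,I(y\le v),\\
\psi(x,y)&=\int_{[0,1]^2}w(u,v)\,\xi_{u,v}(x,y)\,du\,dv.
\end{align*}
By bilinearity, the bounded variables $\xi_{u,v}(U,V)$ have the same covariance function as $\hat{\mathbb C}$. Thus $\operatorname{var}\psi(U,V)=\sigma^2$ by Fubini's theorem. Moreover $\psi(x,y)=J(x,y)-a(x)-b(y)$, where
\[
a(x)=\int_x^1\!\!\int_0^1w\,C_1\,dv\,du,\qquad b(y)=\int_y^1\!\!\int_0^1w\,C_2\,du\,dv
\]
are Lipschitz. By \eqref{perm} with $h=a$ and $h=b$, we may write $\psi$ for $J$ in \eqref{diff}:
\begin{equation}\label{swap}
\nu_n-\nu=\frac1n\sum_{i=1}^n\psi\Big(\frac{R_i}n,\frac{S_i}n\Big)-E\psi(U,V)+O(n^{-1}).
\end{equation}

The score $J$ is a polynomial, $a$ and $b$ are indefinite integrals of bounded functions, and $U$ and $V$ are uniform. So $\psi$ is Lipschitz, with constant $L$ say, and almost surely it is differentiable at $(U,V)$, with first partial derivative
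\[
\psi_1(U,V)=-\int_0^1w(U,v)\,\{I(V\le v)-C_1(U,v)\}\,dv.
\]
The formula for $\psi_2$ is symmetric, and \eqref{cond} gives
\begin{equation}\label{orth}
E(\psi_1(U,V)\mid U)=0,\qquad E(\psi_2(U,V)\mid V)=0.
\end{equation}

\emph{Step 2: removing the ranks.} Let $d_i=R_i/n-U_i$, $e_i=S_i/n-V_i$ and $\delta_i=(d_i^2+e_i^2)^{1/2}$. Given $U_i$, the variable $R_i-1$ is binomial with parameters $n-1$ and $U_i$, and likewise for $S_i$ given $V_i$. Hence $Ed_i^2=Ee_i^2=(n+1)/(6n^2)\le1/n$. Write
\begin{equation}\label{taylor}
\psi\Big(\frac{R_i}n,\frac{S_i}n\Big)=\psi(U_i,V_i)+\psi_1(U_i,V_i)\,d_i+\psi_2(U_i,V_i)\,e_i+\varepsilon_i\delta_i,
\end{equation}
where $|\varepsilon_i|\le2L$, and $\varepsilon_i=0$ if $\delta_i=0$.

Given $U_1,\ldots,U_n$, the $d_i$ are constants, while the $\psi_1(U_i,V_i)$ are independent and, by \eqref{orth}, centered. Therefore
\begin{equation}\label{linear}
E\Big(\sum_{i=1}^n\psi_1(U_i,V_i)\,d_i\Big)^2=\sum_{i=1}^nE\big(\psi_1(U_i,V_i)^2d_i^2\big)\le L^2.
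\end{equation}
Conditioning on $V_1,\ldots,V_n$ gives the same bound for $\sum_i\psi_2(U_i,V_i)e_i$.

By the strong law of large numbers, applied conditionally on $(U_1,V_1)$, we have $\delta_1\to0$ almost surely. The point $(U_1,V_1)$ does not depend on $n$ and $\psi$ is almost surely differentiable there, so $\varepsilon_1\to0$ almost surely. By bounded convergence $E\varepsilon_1^2\to0$. The variables $\varepsilon_i\delta_i$, $i\le n$, are identically distributed, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{rem}
E\Big|\sum_{i=1}^n\varepsilon_i\delta_i\Big|\le n\,(E\varepsilon_1^2)^{1/2}(2/n)^{1/2}=o(\sqrt n).
\end{equation}

Inserting \eqref{taylor} in \eqref{swap} and using \eqref{linear} and \eqref{rem}, we obtain
\begin{equation}\label{rep}
\sqrt n(\nu_n-\nu)=\frac1{\sqrt n}\sum_{i=1}^n\{\psi(U_i,V_i)-E\psi(U,V)\}+r_n,\qquad E|r_n|\to0.
\end{equation}
The summands are independent and identically distributed with variance $\sigma^2$. The central limit theorem and Slutsky's lemma complete the proof.
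\end{proof}

\begin{remark}
For a regular copula, Theorem \ref{main} is Theorem 1 of \cite{SDA}: the four weights in \eqref{w} turn \eqref{var} into the four variances listed there. In the case $(s.l)$ that paper writes $(u-1)^{p-1}$ for $(1-u)^{p-1}$, and similarly in $v,s,t$, but the two resulting factors $(-1)^{p-1}$ cancel. By \eqref{rep} and the multivariate central limit theorem, the convergence also holds jointly for finitely many of the measures, with equal or different values of $p$.
\end{remark}

The null variances of \cite[Corollary 2]{SDA} can be read off from $\psi$.

\begin{corollary}
If $C(u,v)=uv$, then $\sqrt n\,\nu_n$ has a centered normal limit with variance $\frac{(p+2)^2}{3(2p+1)}$ in the cases $(l),(u)$, and $\frac{p^2+10p+7}{6(2p+1)}$ in the cases $(s.l),(s.u)$.
\end{corollary}

\begin{proof}
Here $\nu=0$ and $\xi_{u,v}(x,y)=(I(x\le u)-u)(I(y\le v)-v)-uv$. Up to an additive constant, $\psi(U,V)$ is therefore $A$ in the first two cases and $(A+B)/2$ in the other two, where
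\[
A=c\,\{f(U)-Ef(U)\}(1-2V),\qquad B=c\,\{f(V)-Ef(V)\}(1-2U).
\]
Both variables are centered. Since $\operatorname{var}f(U)=p^{-2}\operatorname{var}U^p=(p+1)^{-2}(2p+1)^{-1}$, we have $EA^2=EB^2=(p+2)^2/(3(2p+1))$. By \eqref{c}, $E(AB)=1$. So $(A+B)/2$ has variance $(EA^2+1)/2$, which is the second value.
\end{proof}

\begin{example}
For the Cuadras--Aug\'e copula $C(u,v)=[\min(u,v)]^\theta[uv]^{1-\theta}$ with $0<\theta\le1$, the derivative $C_1(u,v)$ jumps from $v^{1-\theta}$ to $(1-\theta)v^{1-\theta}$ as $u$ crosses $v$. This copula, which appears in the efficiency comparisons of \cite{SDA}, is thus not regular, but Theorem \ref{main} covers it. At $\theta=1$ we have $U=V$ and $\xi_{u,v}(U,U)=0$ for distinct $u,v\in(0,1)$. Hence $\sigma^2=0$, in agreement with $\nu_n=\nu=1$.
\end{example}

\section{Discussion}

The proof above uses no probabilistic limit theorem beyond the law of large numbers and the central limit theorem for bounded, independent, identically distributed variables. The proof in \cite{SDA} is brief because it cites \cite{Segers}. That result needs Donsker's theorem in two dimensions and a uniform linearization of the effect of the empirical quantiles, which is where regularity enters. A proof by $U$-statistics needs a kernel of degree $p+2$, the removal of the terms with repeated indices and Hoeffding's projection theorem. The projection must then be computed and its variance converted to the form \eqref{var}.

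One can also expand $J$ itself, as in the Chernoff--Savage method. This requires a remainder bound like \eqref{rem}, and it leaves in addition the term $\sum_iJ_1(U_i,V_i)d_i$, where $J_1=\partial J/\partial x$. That term is a double sum over the observations, of order $\sqrt n$, and it still has to be reduced to a single sum by a projection or an empirical process estimate. With $\psi$ in place of $J$ this whole step becomes the single line \eqref{linear}, and \eqref{var} holds by construction. The argument relies on the independence of the sample pairs, so for serially dependent data the empirical process approach retains its advantage.

\end{document}
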